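\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\I}{\mathbb I}
\newcommand{\W}{\mathbf W}
\newcommand{\x}{\mathbf x}
\newcommand{\h}{\mathbf h}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{When Does the Weight Distribution Matter?\\
Exact and Universal Signal Propagation in Linear Recurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the signal energy of a randomly initialized linear recurrence of width $n$ after $k$ steps. Seleznova computed it exactly for complex Gaussian weights and left real Gaussian weights and other distributions open. We give an exact formula for real Gaussian weights, valid at every width and depth and for arbitrarily correlated inputs. We then prove that the two Gaussian formulas are universal: for i.i.d.\ sub-Gaussian weights, real or proper complex, they give the $k$-step energy with relative error $O(k^2/n^2)$. Both this rate and the resulting range $k=o(n)$ are optimal. Three consequences follow: (i) the critical profile at $k\sim c\sqrt n$ is the same for all sub-Gaussian weights; (ii) slowly varying inputs produce an additional leading-order term for real weights; and (iii) the real and complex energies separate in the window $k^2/n=\log n-\log\log n+O(1)$, beyond which the real energy has asymptotically twice the exponent of the complex one.
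\end{abstract}

\section{Introduction}

The variance of the initial weights of a neural network is usually chosen so that signals keep their size as they pass through it \cite{glorot}. The calculation behind this rule uses two moments of the weights. It therefore makes the same prediction for real and complex weights, and for Gaussian, uniform and binary ones.

A recurrent network applies one matrix many times, so all moments of the weights enter. Bar et al.\ \cite{bar} showed that variance-preserving Gaussian initialization is unstable at depths beyond $\sqrt n$, where $n$ is the width. Seleznova \cite{sel} then found the exact signal energy for complex Gaussian weights, together with its limit at depth $c\sqrt n$. Seleznova and D\"ornemann \cite{sd} analyzed higher moments and fluctuations in the same ensemble.

The last two works rely on a special property of complex Gaussians: their Wick expansion is a sum over permutations. For real Gaussian weights, \cite{sel} proves that the complex formula is a lower bound, and asks for an exact formula or sharp asymptotics. It also asks about other distributions. We address both problems through the following question:
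\begin{center}
\emph{At what depth does a linear recurrence begin to depend on the law of its weights?}
\end{center}
For the signal energy, the answer has two parts. Whether the weights are real or complex matters from depth $\sqrt{n\log n}$ on, and already at depth $\sqrt n$ if the inputs vary slowly. Within either class, the choice of a sub-Gaussian law does not matter until the depth is of order $n$.

\subsection{Problem Setting}

We use the linear recurrent unit (LRU) \cite{orvieto} and the linear recurrent network (RNN) in the form considered in \cite{sel}:
\[
\h^{(t)}_{\rm LRU}=\sum_{k=0}^t\W^k\x^{(t-k)},\qquad \h^{(k)}_{\rm RNN}=\W^k\x^{(0)}.
\]
The inputs $\x^{(s)}\in\R^n$ are square integrable and independent of $\W=X/\sqrt n$. The entries of $X$ are independent copies of a complex random variable $\xi$ with
\begin{equation}\label{eq:law}
\E\xi=0,\qquad \E|\xi|^2=1,\qquad \E e^{|\xi|^2/L^2}\le2,\qquad \tau:=\E\xi^2\in[0,1].
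\end{equation}
The weights are \emph{real} if $\tau=1$ and \emph{proper} if $\tau=0$. We assume neither symmetry nor a density. Our objects are
\[
Q^\xi_{n,k,l}:=\frac1n\E\tr\bigl((\W^l)^*\W^k\bigr),\qquad
Q^\xi_{n,k}:=Q^\xi_{n,k,k},\qquad
S^\xi_{n,t}:=\frac1n\E\|\h^{(t)}_{\rm LRU}\|_2^2 .
\]
If $\E\x^{(0)}\x^{(0)\top}=\I$, then $Q^\xi_{n,k}=n^{-1}\E\|\h^{(k)}_{\rm RNN}\|_2^2$ is the RNN signal energy. It is unchanged when $\xi$ is multiplied by a phase, so for this quantity the condition on $\tau$ is no restriction. Superscripts $\R$ and $\C$ refer to standard real and proper complex Gaussian entries.

With empty products equal to $1$, put
\[
F_p^\pm(n):=\prod_{i=0}^{p-1}(n\pm i),\qquad R_p(n):=\prod_{i=0}^{p-1}(n+2i),\qquad
H_k(n):=\frac{F^+_{k+2}(n)-F^-_{k+2}(n)}{(k+1)(k+2)}.
\]
The main theorem of \cite{sel} states that $Q^\C_{n,k}=H_k(n)/n^{k+1}$, and that $S^\C_{n,t}=\sum_{k\le t}Q^\C_{n,k}$ when $\E\x^{(s)}\x^{(s)\top}=\I$ for all $s$.

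\subsection{Contributions}

\begin{itemize}
\item \textbf{Exact formula for real weights.} Theorem~\ref{thm:real} evaluates $Q^\R_{n,k,l}$ for all $n,k,l$. This determines both signal energies for arbitrary inputs.
\item \textbf{Universality on the optimal range of depths.} Theorem~\ref{thm:univ} extends the two Gaussian formulas to all real or proper sub-Gaussian weights for $k=o(n)$. The error is relative, so the result covers depths at which the energy is as large as $\exp(n^{1-o(1)})$. Proposition~\ref{prop:sharp} shows that the rate, the range and the tail assumption are sharp.
\item \textbf{Scaling laws for real recurrences.} We determine the critical profile, its first correction, the effect of input correlations, and the supercritical growth.
\end{itemize}

\paragraph{Outline.} Section~\ref{sec:main} contains the theorems and the ideas of their proofs. Section~\ref{sec:scaling} derives the scaling laws, Section~\ref{sec:checks} tests the exact formula, and Section~\ref{sec:disc} discusses what remains open. Related work and all proofs are in the appendices.

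\section{Signal Propagation Beyond Complex Gaussian Weights}\label{sec:main}

The first theorem is proven in Appendix~\ref{app:real}.

\begin{theorem}[Real weights at finite width]\label{thm:real}
Let $n\ge1$ and $0\le l\le k$. If $k+l$ is odd, then $Q^\R_{n,k,l}=Q^\R_{n,l,k}=0$. If $k+l=2m$, then
\begin{equation}\label{eq:real}
Q^\R_{n,k,l}=Q^\R_{n,l,k}=\frac{\delta_{k,l}\,H_k(n-1)+T_{m,l}(n)}{n^{m+1}},
\end{equation}
where
\begin{equation}\label{eq:T}
T_{m,l}(n):=\sum_{j=0}^{l}F_j^-(n-2)R_{m-j}(n)
+\sum_{\substack{j\ge1,\ b\ge0\\ j+2b\le l}} j\,F^-_{j-1}(n-2)\,R_b(n-1)\,R_{m-j-b}(n).
\end{equation}
For arbitrary inputs, the RNN energy is $n^{-1}\E\|\x^{(0)}\|_2^2\,Q^\R_{n,k}$, and
\begin{equation}\label{eq:S}
S^\R_{n,t}=\sum_{k,l=0}^t\gamma_{k,l}\,Q^\R_{n,k,l},\qquad
\gamma_{k,l}:=\frac1n\E\langle\x^{(t-k)},\x^{(t-l)}\rangle .
\end{equation}
\end{theorem}

Up to normalization, the real energy is thus the complex energy at width $n-1$ plus an explicit sum. For $n\ge2$ all terms of this sum are nonnegative, which makes it convenient for asymptotics.

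For the second theorem, proven in Appendix~\ref{app:univ}, let $g$ be the centered Gaussian variable with $\E|g|^2=1$ and $\E g^2=\tau$. Set $\F=\C$ if $\tau=0$, and $\F=\R$ otherwise.

\begin{theorem}[Universality at all sublinear depths]\label{thm:univ}
Assume \eqref{eq:law}. There is a constant $C$, depending only on $L$, such that for $0\le l\le k\le n/C$,
\begin{equation}\label{eq:univ}
\bigl|Q^\xi_{n,k,l}-Q^g_{n,k,l}\bigr|
\le C\Bigl(\frac{k^2}{n^2}+\mathbf 1_{\{k+l\text{ odd}\}}\frac{k}{n^{3/2}}\Bigr)\sqrt{Q^\F_{n,k}Q^\F_{n,l}} .
\end{equation}
In particular, for $k\le n/C$,
\[
Q^\xi_{n,k}=\frac{1+O_L(k^2/n^2)}{n^{k+1}}\times
\begin{cases}
H_k(n)&\text{for proper weights},\\
H_k(n-1)+T_{k,k}(n)&\text{for real weights}.
\end{cases}
\]
\end{theorem}

\begin{proposition}[Sharpness]\label{prop:sharp}
(i) Let $\xi$ be $0$ or $\mathcal N(0,2)$, each with probability $1/2$. Then for all $n$ and $k$,
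\[
Q^\xi_{n,k}\ge\Bigl(1+\frac{k(k-1)}{2n^2}\Bigr)Q^\R_{n,k}.
\]
(ii) Let $\xi$ be real and symmetric, with variance $1$ and all moments finite. If $\xi$ is not sub-Gaussian, then $Q^\xi_{n,k}/Q^\R_{n,k}\to\infty$ along some sequence with $k=o(n)$.
\end{proposition}

\begin{remark}[LRU with general weights]\label{rem:lru}
If $\E\x^{(t-k)}\x^{(t-l)\top}=\gamma_{k,l}\I$, expanding the square gives $S^\xi_{n,t}=\sum_{k,l}\gamma_{k,l}Q^\xi_{n,k,l}$ for every $\xi$. We call such inputs \emph{white} if $\gamma_{k,l}=\delta_{k,l}$. We call them \emph{slow} if $\gamma_{k,l}=\Gamma(k/\sqrt n,l/\sqrt n)$ for a fixed continuous $\Gamma$ with $\Gamma(a,a)=1$; an input that is constant in time has $\Gamma\equiv1$. For white inputs and real or proper weights, Theorem~\ref{thm:univ} gives $S^\xi_{n,t}=(1+O_L(t^2/n^2))S^\F_{n,t}$ for $t\le n/C$.
\end{remark}

\subsection{Proof Idea}

\paragraph{The exact formula.} Symmetric functions of the eigenvalues of a real Gaussian matrix $G$ have known averages \cite{sk,fr}, but $\tr((G^l)^\top G^k)$ also depends on the eigenvectors. We remove this dependence by integrating by parts with the operator $\det(\I-z\partial)$, where $\partial$ is the matrix of partial derivatives. By Cayley's identity \cite{css}, all minors of $\partial$ of size at least two annihilate $1/\det(\I-wX)$. The minors of size one produce exactly the generating function we want. The other side of the identity involves only eigenvalues, and only Schur functions with at most two rows contribute to its average.

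\paragraph{Universality.} A Gram--Charlier expansion writes the error in \eqref{eq:univ} in terms of the Taylor coefficients of the Gaussian moment under a deterministic shift $G\mapsto G+K$. These coefficients are nonnegative, so each can be bounded by evaluating at one suitable $K$. To control the shifted moment, we close the two matrix products into traces and expand in spherical polynomials, again with nonnegative coefficients. Theorem~\ref{thm:real} shows that closing the products loses at most a factor $3$ at any depth. Because every bound is a multiple of the Gaussian energy itself, the size of that energy is irrelevant.

\section{Depth--Width Scaling Regimes}\label{sec:scaling}

In this section $n\to\infty$ with $L$ fixed. Proofs are in Appendix~\ref{app:scaling}. Let
\[
q(c):=\frac2{c^2}\sinh\frac{c^2}2,\quad q(0):=1,\qquad \Psi(x):=(1+x)\log(1+x)-x
\]
be the profiles found in \cite{sel}. Real weights bring in one more function. For $a,b\ge0$ and $\mu=(a+b)/2$, define
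\[
\kappa(a,b):=\int_0^{\min(a,b)}e^{(\mu-x)^2-x^2/2}\,dx
+\iint_{\substack{x,y\ge0\\ x+2y\le\min(a,b)}}x\,e^{(\mu-x-y)^2+y^2-x^2/2}\,dx\,dy .
\]

\subsection{Subcritical Regime: $k,t=o(\sqrt n)$}

Every law satisfying \eqref{eq:law} has $Q^\xi_{n,k}\to1$, and $S^\xi_{n,t}\sim t+1$ for white inputs. Variance-preserving initialization is therefore stable throughout this regime. For real weights, this conclusion needs an upper bound and does not follow from the comparison in \cite{sel}.

\subsection{Critical Regime: $k,t\sim c\sqrt n$}

Every law satisfying \eqref{eq:law} has $Q^\xi_{n,k}\to q(c)$. For real weights the first correction is universal too:
\begin{equation}\label{eq:corr}
\sqrt n\,\bigl(Q^\xi_{n,k}-Q^\C_{n,k}\bigr)\to\kappa(c,c)-c\,q(c)>0 .
\end{equation}
The excess of the real over the complex RNN energy in the simulations of \cite{sel} thus vanishes, at the slow rate $n^{-1/2}$.

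\paragraph{The role of input correlations.} For white inputs, $S^\xi_{n,t}/\sqrt n\to\int_0^cq$ for every law. For slow inputs, proper weights give the same limit, but real weights give
\begin{equation}\label{eq:slow}
\frac{S^\xi_{n,t}}{\sqrt n}\to\int_0^cq(a)\,da+\frac12\int_0^c\!\!\int_0^c\Gamma(a,b)\,\kappa(a,b)\,da\,db .
\end{equation}
The cross terms in \eqref{eq:S} have size $O(n^{-1/2})$, and their number is of order $n$. Together they are comparable to the diagonal terms.

\subsection{Supercritical Sublinear Regime: $\sqrt n\ll k,t\ll n$}

For real weights and white inputs,
\begin{equation}\label{eq:super}
Q^\xi_{n,k}\sim\frac n{k^2}e^{n\Psi(k/n)}+\frac1{2k}e^{\frac n2\Psi(2k/n)},\qquad
S^\xi_{n,t}\sim\frac{n^2}{t^3}e^{n\Psi(t/n)}+\frac n{4t^2}e^{\frac n2\Psi(2t/n)} .
\end{equation}
For proper weights the same formulas hold without their second terms.

\paragraph{A second transition.} The two exponents in $Q^\xi_{n,k}$ are asymptotic to $k^2/(2n)$ and $k^2/n$. The second term starts smaller and then takes over. For real weights and $k=o(n)$,
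\begin{equation}\label{eq:cross}
\frac{k^2}n-\log n+\log\log n\to s\in[-\infty,\infty]
\quad\Longrightarrow\quad
\frac{Q^\xi_{n,k}}{Q^\C_{n,k}}\to1+\frac{e^{s/2}}2 .
\end{equation}

\section{Numerical Checks}\label{sec:checks}

Write $M_{k,l}:=\E\tr((G^l)^\top G^k)$ for a standard real Gaussian matrix $G$. Theorem~\ref{thm:real} gives
\[
M_{1,1}=n^2,\qquad M_{3,1}=2n^2+n,\qquad M_{2,2}=n^3+2n,\qquad M_{3,3}=n^4+10n^2+4n,
\]
in agreement with direct enumeration of the Wick pairings. A second test is the identity $\sum_{k+l=2m}M_{k,l}=R_{m+1}(n)$, derived independently in \eqref{eq:sumrule}. For $m=4$, the theorem yields:
\begin{center}
\begin{tabular}{c|ccccc|c}
$n$&$M_{8,0}$&$M_{7,1}$&$M_{6,2}$&$M_{5,3}$&$M_{4,4}$&$\sum_{k+l=8}M_{k,l}$\\\hline
2&384&432&432&440&464&$3840=R_5(2)$\\
3&945&1155&1185&1215&1395&$10395=R_5(3)$
\end{tabular}
\end{center}

\section{Discussion}\label{sec:disc}

The infinite-width prediction fails at depth $\sqrt n$, whereas the Gaussian approximation lasts until depth $n$. Finite-width Gaussian formulas therefore also describe uniform and binary initializations, far into the exploding regime. One must, however, use the Gaussian model over the correct field.

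\subsection{Limitations and Future Work}

Our results concern expectations. For complex Gaussian weights, the relative variance of the energy becomes large at depths of order $\sqrt{n\log n}$ \cite{sd}, and we do not claim that \eqref{eq:super} describes a typical realization. Universality of the fluctuations is a natural next question. For $0<\tau<1$ we obtain the subcritical and critical limits but no exact formula. Our LRU results for non-Gaussian weights require isotropic input covariances. Structured initializations and nonlinear recurrences are not treated.

\appendix

\section{Related Work}

\paragraph{Complex Gaussian weights.} The formula of \cite{sel} rests on cycle counts for products of long cycles \cite{dubach,stanley}. The sequel \cite{sd} relates $\|\W^k\|_F^2$ to $|\tr\W^{k+1}|^2$ by singling out one Wick pair. We borrow that device in Lemma~\ref{lem:aniso}, where it gives an inequality. For $p\ge2$, \cite{sd} places the onset of $p$-th moment fluctuations at $k^2/n=(\log n-\log\log n)/p+O(1)$. The window \eqref{eq:cross} has this form with $p=1$, but concerns the mean of a different ensemble. Mixed moments of fixed degree are related to eigenvector overlaps in \cite{ws}.

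\paragraph{Real Gaussian weights.} Exact results exist for Schur function averages \cite{sk,fr}, spectral moments \cite{bf} and diagonal eigenvector overlaps \cite{fyo,wcf}. Our moments also involve the off-diagonal overlaps, and we know of no earlier evaluation for general $n,k,l$.

\paragraph{Universality.} Expected traces of a fixed polynomial in $\W$ and $\W^*$ are asymptotically universal; see for instance \cite[Section 5]{bc}. Traces of growing powers of Wigner matrices are treated in \cite{sosh}, and local eigenvalue statistics at the non-Hermitian edge in \cite{ces}. In work on large deviations of the spectral radius, Han \cite{han} estimates power moments of real Gaussian matrices. He uses them as termwise upper bounds for symmetric laws whose even moments are at most Gaussian. Theorem~\ref{thm:univ} is two-sided and needs neither condition.

\section{Proof of Theorem~\ref{thm:real}}\label{app:real}

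For $n=1$, the terms with $j\ge1$ in \eqref{eq:T} cancel and $H_k(0)=0$, leaving $R_m(1)=(2m-1)!!$ as required. Assume from now on that $n\ge2$.

\subsection{Schur function averages}

We write $s_\lambda(X)$, $h_p(X)$, $e_p(X)$ and $\mathsf p_r(X)=\tr X^r$ for the Schur, complete, elementary and power-sum functions of the eigenvalues of $X$. We use the Pieri and Giambelli formulas and the expansion $\mathsf p_r=\sum_{j=0}^{r-1}(-1)^js_{(r-j,1^j)}$ from \cite[Chapter I]{mac}.

For a positive definite $\Sigma$ and a partition $\mu$ with at most $n$ parts, let
\begin{equation}\label{eq:sph}
\Omega^\F_\mu(\Sigma):=\int\prod_{i=1}^n\Bigl(\frac{\Delta_i(O^*\Sigma O)}{\Delta_{i-1}(O^*\Sigma O)}\Bigr)^{\mu_i}dO .
\end{equation}
Here $\Delta_i$ is the $i$-th leading principal minor, $\Delta_0=1$, and $O$ is Haar orthogonal for $\F=\R$ and Haar unitary for $\F=\C$. This is the zonal polynomial, respectively the Schur polynomial, normalized to equal $1$ at $\I$ \cite[Chapter XI]{fk}.

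We need two known averages \cite{sk,fr}. Let $D$ be real and invertible. For a standard real Gaussian matrix $G$, $\E s_\lambda(DG)=0$ unless all parts of $\lambda$ are even, and
\begin{equation}\label{eq:FRreal}
\E s_{2\mu}(DG)=\Omega^\R_\mu(DD^\top)\prod_iR_{\mu_i}(n-i+1).
\end{equation}
For a standard complex Gaussian matrix $G$,
\begin{equation}\label{eq:FRcomplex}
\E\, s_\lambda(DG)\overline{s_\mu(DG)}=\delta_{\lambda,\mu}\,\Omega^\C_\lambda(DD^\top)\prod_{(i,j)\in\lambda}(n+j-i).
\end{equation}

Let $\partial=(\partial_{ij})$, with $\partial_{ij}=\partial/\partial X_{ij}$. A classical consequence of \eqref{eq:FRcomplex} is
\begin{equation}\label{eq:lower}
e_r(\partial)s_\lambda=\sum_{\mu:\ \lambda/\mu\text{ a vertical $r$-strip}}\ \prod_{(i,j)\in\lambda/\mu}(n+j-i)\ s_\mu .
\end{equation}
Indeed, the left side is invariant under conjugation, so it is a combination of Schur functions. In the complex Gaussian inner product on holomorphic polynomials, $e_r(\partial)$ is adjoint to multiplication by $e_r$. Pieri's rule and \eqref{eq:FRcomplex} with $D=\I$ then give the coefficients. If $\lambda$ has more than $n$ parts, both sides vanish.

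\subsection{Reduction to eigenvalues}

We work with formal power series in $z,w$ whose coefficients are polynomials in $X$. In this appendix, $\E$ acts coefficientwise, with $X$ standard real Gaussian. Set
\[
P_z:=\det(\I-zX),\qquad u:=zw,\qquad \mathcal M:=\sum_{k,l\ge0}M_{k,l}z^kw^l .
\]

\begin{lemma}\label{lem:reduction}
We have $1+u\mathcal M=\E\bigl[P_w^{-1}\cdot\det(\I-z\partial)(P_w/P_z)\bigr]$.
\end{lemma}

\begin{proof}
The Gaussian adjoint of $\partial_{ij}$ is $X_{ij}-\partial_{ij}$, and these adjoints commute. Hence the right side equals
\begin{equation}\label{eq:adjoint}
\E\bigl[(P_w/P_z)\cdot\det(\I-zX+z\partial)P_w^{-1}\bigr].
\end{equation}
A monomial of a determinant uses each position at most once, so no derivative meets its own variable inside the operator. We may therefore expand it as a signed sum of minors of $\I-zX$ times complementary minors of $z\partial$, with the derivatives on the right.

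Put $A=(\I-zX)^{-1}$ and $B=(\I-wX)^{-1}$. Then
\[
\partial_{ij}P_w^{-1}=wB_{ji}P_w^{-1},\qquad
\partial_{pq}\partial_{ij}P_w^{-1}=w^2(B_{ji}B_{qp}+B_{jp}B_{qi})P_w^{-1}.
\]
The last expression is symmetric in $j$ and $q$. Thus all $2\times2$ minors of $\partial$ annihilate $P_w^{-1}$, and by Laplace expansion so do all larger minors. (This is the case $s=-1$ of Cayley's identity \cite[Theorem 2.1]{css}.) The $(i,j)$ cofactor of $\I-zX$ is $P_zA_{ji}$, so
\[
\det(\I-zX+z\partial)P_w^{-1}=\frac{P_z}{P_w}\bigl(1+u\tr(B^\top A)\bigr).
\]
Substitute this in \eqref{eq:adjoint} and note that $\E\tr(B^\top A)=\mathcal M$.
\end{proof}

\subsection{Evaluation of the generating function}

Let $Z_{a,b}:=R_a(n)R_b(n-1)$, which equals $\E s_{(2a,2b)}$ for $a\ge b$. For $p,q\ge0$ with $p+q=2m$, define
\[
U_{p,q}:=\sum_{0\le2b\le\min(p,q)}Z_{m-b,b},\qquad V_{p,q}:=R_m(n).
\]
Both arrays are zero if $p+q$ is odd or an index is negative. Put $\mathcal U:=\sum U_{p,q}z^pw^q$ and $\mathcal V:=\sum V_{p,q}z^pw^q$, and
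\[
\mathcal A:=\sum_{m\ge0}R_m(n)w^{2m},\qquad
\phi_N:=\sum_{j\ge0}F^-_j(N)u^j,\qquad
\psi:=\phi_{n-1}-\phi_{n-2}=\sum_{j\ge1}jF^-_{j-1}(n-2)u^j .
\]
For $Y\in\{U,V\}$, let
\[
\mathcal LY:=(z-w)\sum_{p,q\ge0}\bigl(Y_{p+1,q}-(n+p-1)Y_{p-1,q}\bigr)z^pw^q .
\]

\begin{lemma}\label{lem:hooks}
We have $1+u\mathcal M=\mathcal A+\phi_{n-2}\,\mathcal LV+\psi\,\mathcal LU$.
\end{lemma}

\begin{proof}
Pieri's rule gives
\[
P_w/P_z=\sum_{p,b\ge0}z^p(-w)^bh_pe_b=1+(z-w)\sum_{p\ge1,\,b\ge0}z^{p-1}(-w)^bs_{(p,1^b)} .
\]
Apply $\det(\I-z\partial)=\sum_r(-z)^re_r(\partial)$ using \eqref{eq:lower}. The hook $(p,1^b)$ arises from $(p+\epsilon,1^{b+j})$, where $\epsilon\in\{0,1\}$ and $j\ge0$, with the factor $(-z)^{j+\epsilon}(n+p)^\epsilon F_j^-(n-1-b)$. The empty partition arises from itself and from the columns. Therefore
\begin{multline}\label{eq:hookexp}
\det(\I-z\partial)(P_w/P_z)=1-(z-w)nz\,\phi_{n-1}\\
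+(z-w)\sum_{p\ge1,\,b\ge0}z^{p-1}(-w)^b\bigl(1-(n+p)z^2\bigr)\phi_{n-1-b}\,s_{(p,1^b)} .
\end{multline}
Now multiply by $P_w^{-1}=\sum_qw^qh_q$. Adding a horizontal strip to a hook produces a partition whose third part is at most $1$. By \eqref{eq:FRreal}, it contributes only if it has the form $(2a,2c)$. So the terms with $b\ge2$ drop out. For $p\ge1$, $q\ge0$ and $h_{-1}=0$, the interlacing condition $2a\ge p\ge2c$ gives
\[
\E[s_{(p)}h_q]=U_{p,q},\qquad \E[s_{(p,1)}h_{q-1}]=U_{p,q}-V_{p,q},
\]
since $c=0$ is excluded in the second case. Also $\E P_w^{-1}=\mathcal A$. By Lemma~\ref{lem:reduction},
\[
1+u\mathcal M=\mathcal A-(z-w)nz\phi_{n-1}\mathcal A
+(z-w)\sum_{p\ge1,\,q\ge0}\bigl(z^{p-1}-(n+p)z^{p+1}\bigr)w^q\bigl(\psi U_{p,q}+\phi_{n-2}V_{p,q}\bigr).
\]
Since $\sum_qU_{0,q}w^q=\sum_qV_{0,q}w^q=\mathcal A$, the second term supplies the case $p=0$ of the summand $-(n+p)z^{p+1}$. Shifting indices gives the claim.
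\end{proof}

\begin{lemma}\label{lem:telescope}
We have
\[
\mathcal LV=u\mathcal V+\bigl((n-1)u-1\bigr)\mathcal A+1,\qquad
\mathcal LU=u\,\mathcal U-\mathcal A+\sum_{p\ge0}F_p^+(n-1)u^p .
\]
\end{lemma}

\begin{proof}
For $p+q=2m+1$,
\[
V_{p+1,q}-(n+p-1)V_{p-1,q}=\bigl(q+(n-1)\delta_{p,0}\bigr)R_m(n).
\]
Moreover,
\[
(z-w)\sum_{p+q=2m+1}qz^pw^q=u\sum_{p+q=2m}z^pw^q-(2m+1)w^{2m+2}.
\]
Summing over $m$ and using $(n+2m)R_m(n)=R_{m+1}(n)$ proves the first identity.

In $\mathcal LU$, the pure powers of $z$ vanish because $U_{p+1,0}=(n+p-1)U_{p-1,0}$. The pure powers of $w$ sum to $-\sum_qU_{1,q}w^{q+1}=1-\mathcal A$. For $p,q\ge0$ of equal parity, the coefficient of $z^{p+1}w^{q+1}$ is
\begin{equation}\label{eq:rem}
U_{p,q}+\bigl[(n+p-1)d_{p,q}-d_{p+2,q}\bigr],
\end{equation}
where
\[
d_{p,q}:=U_{p,q}-U_{p-1,q+1}=
\begin{cases}
Z_{q/2,\,p/2}&p\le q,\ p\text{ even},\\
-Z_{(p-1)/2,\,(q+1)/2}&p>q,\ p\text{ odd},\\
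0&\text{otherwise}.
\end{cases}
\]
If $p\ne q$, the bracket in \eqref{eq:rem} vanishes, because $Z_{a+1,b}=(n+2a)Z_{a,b}$ and $Z_{a,b+1}=(n-1+2b)Z_{a,b}$. If $p=q$, it is $(n+p-1)Z_{p/2,p/2}$ for even $p$, and $Z_{(p+1)/2,(p+1)/2}$ for odd $p$. As $Z_{a,a}=F^+_{2a}(n-1)$, both equal $F^+_{p+1}(n-1)$.
\end{proof}

\subsection{Completion of the proof}

Insert Lemma~\ref{lem:telescope} in Lemma~\ref{lem:hooks}. The multiples of $\mathcal A$ cancel, since $\phi_{n-1}=1+(n-1)u\phi_{n-2}$. What remains is
\begin{equation}\label{eq:gf}
1+u\mathcal M=u\,(\phi_{n-2}\mathcal V+\psi\,\mathcal U)+\Bigl[\phi_{n-2}+\psi\sum_{p\ge0}F_p^+(n-1)u^p\Bigr].
\end{equation}
For $l\le k$ and $k+l=2m$, the coefficient of $z^kw^l$ in $\phi_{n-2}\mathcal V+\psi\,\mathcal U$ is $T_{m,l}(n)$. No term of odd total degree occurs.

To evaluate the bracket, we use $F_r^+(x)-F_r^+(x-1)=rF^+_{r-1}(x)$. Telescoping this identity gives
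\begin{equation}\label{eq:H}
(k+1)H_k(N)=\sum_{j=0}^kF^+_{k+1}(N-j).
\end{equation}
Let $r=k+1$ and $t_j=F_r^+(n-1-j)$. Then $F_r^-(n-2)=t_r$, and
\[
F^-_{j-1}(n-2)F^+_{r-j}(n-1)=F^+_{r-1}(n-j)=(t_{j-1}-t_j)/r .
\]
Hence the coefficient of $u^r$ in the bracket of \eqref{eq:gf} is
\[
t_r+\frac1r\sum_{j=1}^rj(t_{j-1}-t_j)=\frac1r\sum_{j=0}^{r-1}t_j=H_k(n-1).
\]
This proves \eqref{eq:real}. Finally, orthogonal invariance gives $\E[(\W^l)^\top\W^k]=Q^\R_{n,k,l}\I$, as in \cite{sel}. Expanding the squared norms of the hidden states yields the two energy formulas.\qed

\section{Proof of Theorem~\ref{thm:univ}}\label{app:univ}

The case $k=0$ is trivial, so fix $0\le l\le k$ with $1\le k\le n/32$. Constants $C$ depend only on $L$ and may change between lines. Let $G$ be a standard Gaussian matrix over $\F$, and let $G_\tau$ have independent entries distributed as $g$. Set
\[
M_j:=\E\|G^j\|_F^2,\qquad \mathcal E:=\sqrt{M_kM_l},\qquad f(X):=\tr((X^l)^*X^k),\qquad \Phi(K):=\E f(G_\tau+K),
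\]
where $K$ is real. We regard $f$ as a polynomial in the entries of $X$ and $\overline X$.

By Wick's theorem, every mixed moment of the entries of $G_\tau$ and their conjugates is nonnegative and is at most the corresponding moment for $G$. In particular, $\Phi$ is a polynomial with nonnegative coefficients. Keeping only the pairings that join the two middle factors of $\tr((G^j)^*G^*GG^j)$ gives
\begin{equation}\label{eq:mono}
M_{j+1}\ge nM_j .
\end{equation}

\subsection{Stability under deterministic shifts}

\begin{lemma}\label{lem:aniso}
Let $D$ be invertible with nonnegative entries, and let $v$ be uniform on the unit sphere of $\F^n$. For every $j\ge0$,
\[
\E\|(DG)^jD\|_F^2\le3M_j\,\E(v^*DD^\top v)^{j+1}.
\]
\end{lemma}

\begin{proof}
Put $r=j+1$. In the Wick expansion of $\E|\mathsf p_r(DG)|^2$, keep the pairings in which a fixed factor $G$ of the first trace is paired with one of the $r$ factors of the second. All pairings contribute nonnegatively, so
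\begin{equation}\label{eq:close}
r\,\E\|(DG)^jD\|_F^2\le\E|\mathsf p_r(DG)|^2 .
\end{equation}
We claim that
\begin{equation}\label{eq:positive}
\E|\mathsf p_r(DG)|^2=\sum_{|\mu|=r}a_\mu\,\Omega^\F_\mu(DD^\top),\qquad a_\mu\ge0,\qquad \sum_\mu a_\mu\le3rM_j .
\end{equation}
For $\F=\C$, this follows from the hook expansion of $\mathsf p_r$ and \eqref{eq:FRcomplex}. By \eqref{eq:H}, the coefficients sum to $rH_j(n)=rM_j$.

For $\F=\R$, we need the coefficient of $s_\lambda$ in $\mathsf p_r^2$ when $\lambda$ has even parts. It is $2r^2$ times the coefficient of $\mathsf p_r^2$ in the power-sum expansion of $s_\lambda$. The only hook with even parts is $(2r)$, for which it equals $1$. If the Durfee square of $\lambda$ has side at least $3$, Giambelli's formula shows that it is $0$. Otherwise $\lambda=(2a,2b,2^c)$ with $a\ge b\ge1$, and in Frobenius notation
\[
s_\lambda=s_{(2a-1|c+1)}s_{(2b-2|c)}-s_{(2a-1|c)}s_{(2b-2|c+1)} .
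\]
As a polynomial in power sums, $s_{(\alpha|\beta)}$ has no constant term, and its linear part is $(-1)^\beta\mathsf p_{\alpha+\beta+1}/(\alpha+\beta+1)$. The hooks in the first product have different sizes, so that product contributes nothing. The second product, with its sign, contributes $\mathsf p_r^2/r^2$ if $a=b$ and nothing otherwise. The coefficient is therefore $2\delta_{a,b}$.

By \eqref{eq:FRreal}, all $a_\mu$ are nonnegative. For $2a+c=r$ we have $Z_{a,a}F_c^-(n-2)=F_r^+(n-1-c)$. The summands of \eqref{eq:H} are nonnegative for integers $N\ge1$, so
\[
\sum_\mu a_\mu=R_r(n)+2\sum_{\substack{0\le c\le r-2\\ r-c\text{ even}}}F_r^+(n-1-c)\le R_r(n)+2rH_j(n-1).
\]
Next, computing $\E\tr G^{2j+2}$ once by the hook expansion and once by integration by parts in one factor gives
\begin{equation}\label{eq:sumrule}
R_{j+1}(n)=\E\tr G^{2j+2}=\sum_{a+b=2j}M_{a,b}.
\end{equation}
Since $T_{j,b}(n)$ is nondecreasing in $b$, Theorem~\ref{thm:real} bounds this by $H_j(n-1)+(2j+1)T_{j,j}(n)$. Thus $\sum a_\mu\le(2j+3)M_j\le3rM_j$, proving \eqref{eq:positive}.

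Finally, the ratio $\Delta_i/\Delta_{i-1}$ in \eqref{eq:sph} is a Schur complement, so it is at most the $i$-th diagonal entry of $O^*\Sigma O$. Each such entry is distributed as $v^*\Sigma v$. H\"older's inequality gives $\Omega^\F_\mu(\Sigma)\le\E(v^*\Sigma v)^r$. Combine this with \eqref{eq:close} and \eqref{eq:positive}.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $K$ have nonnegative entries and vanish outside an $N\times N$ principal block. Suppose that $D=\sum_{i\ge0}K^i$ converges and that $\|D\|_{\rm op}^2\le\theta\le n/(8k)$. Then
\[
\Phi\bigl(\tfrac12\sqrt n\,K\bigr)\le12\,e^{4k\theta N/n}\,\mathcal E .
\]
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the coordinates of the block, so that $DD^\top\preceq\I+\theta\Pi$. Write a standard Gaussian vector in $\F^n$ as $\zeta=|\zeta|v$, with $|\zeta|$ independent of $v$. For $j\le k$, Jensen's inequality in $|\zeta|^2$ gives
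\[
\E(v^*DD^\top v)^{j+1}\le\E e^{2k\theta|\Pi v|^2}\le\E e^{2k\theta|\Pi\zeta|^2/n}\le(1-4k\theta/n)^{-N/2}\le e^{4k\theta N/n}=:J .
\]
For $p\le k$, expand
\[
\bigl(G_\tau+\tfrac12\sqrt nK\bigr)^p=\sum_{j=0}^p\bigl(\tfrac12\sqrt n\bigr)^{p-j}\sum_{i_0+\dots+i_j=p-j}K^{i_0}G_\tau K^{i_1}\cdots G_\tau K^{i_j}.
\]
Each entry of the inner sum is a polynomial in $G_\tau$ with nonnegative coefficients, dominated coefficientwise by the same entry of $(DG_\tau)^jD$. By the moment comparison above and Lemma~\ref{lem:aniso}, the inner sum has expected squared Frobenius norm at most $3JM_j$. Minkowski's inequality and \eqref{eq:mono} now give
\[
\Bigl(\E\bigl\|(G_\tau+\tfrac12\sqrt nK)^p\bigr\|_F^2\Bigr)^{1/2}\le\sum_{j=0}^p2^{j-p}\sqrt{3JM_p}\le2\sqrt{3JM_p}.
\]
Use this for $p=k$ and $p=l$, and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Bounds on the Taylor coefficients}

A derivative $\partial_{i_1j_1}\cdots\partial_{i_dj_d}$ has $d$ \emph{row slots} and $d$ \emph{column slots}, each carrying an index. For $d\ge1$,
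\begin{equation}\label{eq:match}
\partial_{i_1j_1}\cdots\partial_{i_dj_d}\Phi(0)=\sum_\sigma c_\sigma\,\mathbf 1\{\text{slots matched by $\sigma$ carry equal indices}\},
\end{equation}
where $\sigma$ runs over the perfect matchings of the $2d$ slots, and $c_\sigma\ge0$ does not depend on the indices. To see this, assign the derivatives to factors of $f$ and pair the remaining factors by Wick's theorem. Every summation index of the trace occurs exactly twice. The resulting Kronecker deltas therefore form closed loops, each worth $n$, and chains that join the slots in pairs. Each Wick pair carries a weight $1$ or $\tau$. Note also that the derivative vanishes unless $d\le k+l$ and $d\equiv k+l\pmod2$.

Let $s(\sigma)$ be the number of pairs of $\sigma$ that consist of two row slots.

\begin{lemma}\label{lem:coef}
For $1\le d\le2k$, we have $c_\sigma\le(C/\sqrt n)^d\,(k/n)^{\max(s(\sigma),1)}\,\mathcal E$.
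\end{lemma}

\begin{proof}
Label the pairs of $\sigma$ by $1,\dots,d$, and give each slot the label of its pair. The resulting derivative of $\Phi$ at $0$ is at least $c_\sigma$. Let $A_{ij}$ count the occurrences of $\partial_{ij}$ in it. All row and column sums of $A$ are at most $2$, so $\|A\|_{\rm op}\le2$.

Call the label of a row--row pair a \emph{source}. A source has row sum $2$ and a zero column. For $\alpha\ge1$, let $\Theta$ be diagonal with entry $\alpha$ at the sources and $1$ elsewhere, and put $K=\Theta A/4$. Since $A\Theta=A$, we have $K^i=\Theta(A/4)^i$ for $i\ge1$. Hence $\|\sum_iK^i\|_{\rm op}\le1+\alpha\le2\alpha$.

All terms of the Taylor expansion of $\Phi(\frac12\sqrt nK)$ are nonnegative. As $A_{ij}^{A_{ij}}\ge A_{ij}!$, the term with multi-index $A$ is at least
\begin{equation}\label{eq:oneterm}
c_\sigma(\sqrt n/8)^d\alpha^{2s(\sigma)} .
\end{equation}
Take $\alpha^2=n/(32k)$ and apply Lemma~\ref{lem:shift} with $\theta=4\alpha^2$ and $N=d$. This gives
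\[
c_\sigma\le12e^{d/2}(8/\sqrt n)^d(32k/n)^{s(\sigma)}\mathcal E .
\]
Since $s(\sigma)\le d/2$, the lemma follows when $s(\sigma)\ge1$.

If $s(\sigma)=0$, let $K$ instead consist of $b=\lfloor n/(2k)\rfloor\ge n/(4k)$ copies of $A/4$ on disjoint principal blocks. They fit because $bd\le n$. The Taylor expansion now contains $b$ distinct terms bounded below by \eqref{eq:oneterm}. Lemma~\ref{lem:shift} with $\theta=4$ and $N=bd$ gives $b\,c_\sigma(\sqrt n/8)^d\le12e^{8d}\mathcal E$, which is the claim.
\end{proof}

Consider a nonzero multi-index $\mathbf r=(r_{ij})$ with total $d$, row sums $x_i$ and column sums $y_i$. By \eqref{eq:match}, $\partial^{\mathbf r}\Phi(0)=0$ unless every $x_i+y_i$ is even. In that case the number of contributing matchings is
\[
\prod_i(x_i+y_i-1)!!\le\prod_i\sqrt{(x_i+y_i)!}\le2^d\prod_ix_i^{x_i/2}y_i^{y_i/2},
\]
with $0^0=1$. Each of them has
\[
s(\sigma)\ge s_0:=\frac12\sum_i(x_i-y_i)_+=\frac14\sum_i|x_i-y_i| .
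\]
Lemma~\ref{lem:coef} therefore yields
\begin{equation}\label{eq:deriv}
\partial^{\mathbf r}\Phi(0)\le\Bigl(\frac C{\sqrt n}\Bigr)^d\Bigl(\frac kn\Bigr)^{\max(s_0,1)}\,\mathcal E\prod_ix_i^{x_i/2}y_i^{y_i/2}.
\end{equation}

\subsection{Summing the non-Gaussian corrections}

Define the Gram--Charlier coefficients $b_{p,q}$ by
\[
\sum_{p,q\ge0}b_{p,q}z^pw^q=\E e^{z\xi+w\overline\xi}\cdot e^{-zw-\tau(z^2+w^2)/2}.
\]
Comparing coefficients shows that, for every polynomial $P$ in two variables,
\begin{equation}\label{eq:GC}
\E P(\xi,\overline\xi)=\sum_{p,q}b_{p,q}\,\E(\partial_1^p\partial_2^qP)(g,\overline g).
\end{equation}
We have $b_{0,0}=1$, and $b_{p,q}=0$ for $p+q\in\{1,2\}$. On $|z|=|w|=\sqrt r$, the generating function has modulus at most $2e^{(L^2+2)r}$, because $2\sqrt r|\xi|\le|\xi|^2/L^2+L^2r$. Cauchy's estimate gives $|b_{p,q}|\le C^rr^{-r/2}$ for $r=p+q\ge3$.

Apply \eqref{eq:GC} to every entry of $X$. All derivatives of $f$ have nonnegative expectation at $G_\tau$, and differentiation in a real entry of $K$ acts as $\partial_1+\partial_2$. Hence
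\begin{equation}\label{eq:error}
|\E f(X)-\E f(G_\tau)|\le\sum_{\mathbf r}C^d\,\partial^{\mathbf r}\Phi(0)\prod_{i,j}r_{ij}^{-r_{ij}/2},
\end{equation}
where $\mathbf r\ne0$ has entries in $\{0,3,4,5,\dots\}$. We sum in three steps.

\paragraph{Fixed row and column sums.} Put $\omega_{ij}=x_iy_j/d$, so that $\sum_{i,j}\omega_{ij}=d$. Then
\[
\prod_ix_i^{x_i/2}y_i^{y_i/2}\prod_{i,j}r_{ij}^{-r_{ij}/2}=d^{d/2}\prod_{r_{ij}>0}(\omega_{ij}/r_{ij})^{r_{ij}/2}.
\]
For $r=2a$, we have $(\omega/r)^{r/2}\le\omega^a/a!$. For $r=2a+1$, the same quantity is at most the average of $\omega^a/a!$ and $\omega^{a+1}/(a+1)!$. Consequently,
\[
1+\sum_{r\ge3}(\omega/r)^{r/2}\le1+2(e^\omega-1)\le e^{2\omega}.
\]
Keep $\omega_{ij}$ fixed and sum over the $r_{ij}$ without the constraints on their row and column sums. By \eqref{eq:deriv}, the terms of \eqref{eq:error} with given $(x,y)$ total at most
\[
C^d(d/n)^{d/2}(k/n)^{\max(s_0,1)}\mathcal E .
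\]

\paragraph{Counting row and column sums.} Call $i$ \emph{active} if $x_i+y_i>0$, and let $\nu$ be the number of active indices. An active index has $\max(x_i,y_i)\ge3$. Since $x_i+y_i$ is even, it is at least $4$, and so
\[
\eta:=\frac d2-\nu=\sum_{i\text{ active}}\Bigl(\frac{x_i+y_i}4-1\Bigr)\ge0 .
\]
Given $d$ and $\nu$, the number of choices of $(x,y)$ is at most
\[
\binom n\nu\binom{d+\nu-1}{d}^2\le(n/d)^\nu(16e)^d,
\]
where we used $d^\nu/\nu!\le e^d$. The terms with given $(d,\nu)$ thus total at most
\begin{equation}\label{eq:dnu}
C^d\,(d/n)^\eta\,(k/n)^{\max(s_0,1)}\,\mathcal E,
\end{equation}
where $s_0$ now denotes its smallest value among those terms.

\paragraph{Summing over $d$ and $\nu$.} For every contributing $(x,y)$,
\[
\eta+s_0=\sum_{i\text{ active}}\Bigl(\frac{\max(x_i,y_i)}2-1\Bigr)\ge\frac16\sum_i\max(x_i,y_i)\ge\frac d6 .
\]
Since $d\le2k$, the terms with $d>12$ total at most
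\[
\sum_{d>12}d\,C^d(2k/n)^{d/6}\mathcal E=O_L(k^2/n^2)\,\mathcal E,
\]
provided $k/n$ is below a constant depending on $L$.

There are boundedly many pairs $(d,\nu)$ with $d\le12$, and they fall into three cases.
\begin{itemize}
\item If $\eta=0$, each active index has $(x_i,y_i)\in\{(4,0),(0,4)\}$, because no row or column sum is $1$ or $2$. Both types occur, so $s_0\ge2$, and \eqref{eq:dnu} is $O_L(k^2/n^2)\mathcal E$.
\item If $\eta\ge1$, then \eqref{eq:dnu} is $O_L(k/n^2)\mathcal E$.
\item If $\eta=1/2$, then \eqref{eq:dnu} is $O_L(k/n^{3/2})\mathcal E$. Here $d$ is odd, so this case requires $k+l$ to be odd.
\end{itemize}
Dividing \eqref{eq:error} by $n^{1+(k+l)/2}$ proves \eqref{eq:univ}.\qed

\subsection{Sharpness: Proof of Proposition~\ref{prop:sharp}}

(i) Take $l=k$ and view $f$ as a polynomial in real entries. The expansions \eqref{eq:match} and \eqref{eq:GC} hold for all $n$ and $k$. For this law,
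\[
e^{-z^2/2}\,\E e^{z\xi}=\cosh(z^2/2)=1+z^4/8+\cdots
\]
has nonnegative coefficients. Hence $\E f(X)-\E f(G)\ge\frac18\sum_{i,j}\partial_{ij}^4\Phi(0)$.

In $\sum_{i,j,p,q}\partial_{ij}^2\partial_{pq}^2\Phi(0)$, each matching contributes $c_\sigma$ times $n$ raised to the number of free indices. Imposing $p=i$ and $q=j$ removes at most two free indices. Writing $\nabla^2$ for the Laplacian, we get
\[
\sum_{i,j}\partial_{ij}^4\Phi(0)\ge n^{-2}\,\E(\nabla^2)^2f(G)=\frac{2k(2k-2)}{n^2}\,\E f(G).
\]
The equality holds because $\E\nabla^2P(G)=\deg(P)\,\E P(G)$ for homogeneous $P$. This proves (i).

(ii) As $\xi$ is not sub-Gaussian, there is a sequence $k\to\infty$ with $\E\xi^{2k}=(\omega_kk)^k$ and $\omega_k\to\infty$. Take $n=\lceil k\sqrt{\omega_k}\rceil$. By symmetry, all monomials of $f$ have nonnegative expectation. Keeping only the monomials $X_{ii}^{2k}$ gives $Q^\xi_{n,k}\ge n^{-k}\E\xi^{2k}\ge(\sqrt{\omega_k}/2)^k$. On the other hand, \eqref{eq:sumrule} gives $Q^\R_{n,k}\le n^{-k-1}R_{k+1}(n)\le e^{k(k+1)/n}\le e^{k+1}$.\qed

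\section{Proofs for the Scaling Regimes}\label{app:scaling}

We use the following results of \cite{sel}, for inputs with $\E\x^{(s)}\x^{(s)\top}=\I$. If $k/\sqrt n\to c\in[0,\infty)$, then $Q^\C_{n,k}\to q(c)$. If $t=o(\sqrt n)$, then $S^\C_{n,t}\sim t+1$, and if $t\sim c\sqrt n$, then $S^\C_{n,t}\sim\sqrt n\int_0^cq$. If $\sqrt n\ll k,t\ll n$, then $Q^\C_{n,k}$ and $S^\C_{n,t}$ are asymptotic to the first terms in \eqref{eq:super}.

For $0\le j\le k<n$, the ratio $F^+_{k+1}(n-1-j)/F^+_{k+1}(n-j)$ equals $1-(k+1)/(n+k-j)$. So \eqref{eq:H} gives
\begin{equation}\label{eq:widthshift}
\Bigl(1-\frac{k+1}n\Bigr)Q^\C_{n,k}\le\frac{H_k(n-1)}{n^{k+1}}\le\Bigl(1-\frac{k+1}{n+k}\Bigr)Q^\C_{n,k}.
\end{equation}
Put $\pi_j=n^{-j}F_j^-(n-2)$, $\rho_a=n^{-a}R_a(n)$ and $\rho'_b=n^{-b}R_b(n-1)$. Then
\begin{equation}\label{eq:Tnorm}
\widetilde T_{m,l}:=\frac{T_{m,l}(n)}{n^{m+1}}=\frac1n\sum_{j=0}^l\pi_j\rho_{m-j}+\frac1{n^2}\sum_{\substack{j\ge1,\ b\ge0\\ j+2b\le l}}j\,\pi_{j-1}\rho'_b\,\rho_{m-j-b}.
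\end{equation}

\begin{theorem}[Subcritical and critical regimes]
Assume \eqref{eq:law} and fix $A>0$. Uniformly for $k,t\le A\sqrt n$, we have $Q^\xi_{n,k}=Q^\C_{n,k}+O(n^{-1/2})$, and $S^\xi_{n,t}\sim S^\C_{n,t}$ for white inputs. If $k,t\sim c\sqrt n$ with $c>0$, then real weights satisfy \eqref{eq:corr}. For slow inputs, real weights satisfy \eqref{eq:slow} and proper weights satisfy $S^\xi_{n,t}\sim S^\C_{n,t}$.
\end{theorem}

\begin{proof}
For indices at most $A\sqrt n$, expanding logarithms gives $\pi_j=e^{-j^2/(2n)}+O(n^{-1/2})$, and both $\rho_a$ and $\rho'_a$ equal $e^{a^2/n}+O(n^{-1/2})$. The sums in \eqref{eq:Tnorm} are therefore Riemann sums. Uniformly for $l\le k\le A\sqrt n$ with $k+l=2m$,
\begin{equation}\label{eq:riemann}
\sqrt n\,\widetilde T_{m,l}=\kappa(k/\sqrt n,l/\sqrt n)+O(n^{-1/2}).
\end{equation}
In this range $1\le Q^\C_{n,k}=O(1)$, by \eqref{eq:mono} and \eqref{eq:H}. With \eqref{eq:widthshift} and $c_n=k/\sqrt n$, we obtain
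\[
Q^\R_{n,k}-Q^\C_{n,k}=n^{-1/2}\bigl(\kappa(c_n,c_n)-c_nQ^\C_{n,k}\bigr)+O(1/n).
\]
Wick's theorem gives $Q^\C_{n,k}\le Q^g_{n,k}\le Q^\R_{n,k}$, and the right side of \eqref{eq:univ} is $O(1/n)$ for both parities. This proves the first assertion and the limit in \eqref{eq:corr}. Summing over $k$ proves the assertion for white inputs. The limit in \eqref{eq:corr} is positive because
\[
\kappa(c,c)>\int_0^ce^{(c-x)^2/2-x^2/2}dx=c\,q(c).
\]
For slow inputs, Remark~\ref{rem:lru} and \eqref{eq:univ} give $S^\xi_{n,t}-S^g_{n,t}=O(t^2/n)=O(1)$. This settles the proper case. In the real case, insert \eqref{eq:real} in \eqref{eq:S}. By \eqref{eq:widthshift}, the terms with $H_k$ give the first integral in \eqref{eq:slow}. By \eqref{eq:riemann}, the others form a Riemann sum for the second integral. The factor $1/2$ comes from the condition that $k+l$ be even.
\end{proof}

\begin{theorem}[Supercritical sublinear regime]
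Assume \eqref{eq:law}, and let the inputs be white. For $\sqrt n\ll k,t\ll n$, real weights satisfy \eqref{eq:super}, and proper weights satisfy \eqref{eq:super} without its second terms. Real weights satisfy \eqref{eq:cross} whenever $k=o(n)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:univ}, it suffices to treat Gaussian weights, and only the real case is left. Take $n$ large, so that $4\le k\le n/2$. Since $\log(1+x)\ge x/2$ on $[0,1]$,
\begin{equation}\label{eq:decay}
\frac{\rho_{k-j}}{\rho_k}=\prod_{i=1}^j\Bigl(1+\frac{2(k-i)}n\Bigr)^{-1}\le e^{-j(k-1)/(2n)},\qquad0\le j\le k .
\end{equation}
For $j=O(n/k)$, this ratio is $e^{-2jk/n}(1+o(1))$ and $\pi_j\to1$. Also $0\le\pi_j\le1$. Dominated convergence in the variable $jk/n$ shows that the first term of $\widetilde T_{k,k}$ in \eqref{eq:Tnorm} is asymptotic to $\rho_k/(2k)$.

In the second term, put $a=k-j-b\ge(k-j)/2$. Then
\[
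\frac{\rho_{a+b}}{\rho_a\rho_b}=\prod_{i=0}^{b-1}\frac{n+2a+2i}{n+2i}\ge(1+a/n)^b\ge e^{(k-j)b/(4n)} .
\]
Together with \eqref{eq:decay}, $\rho_b'\le\rho_b$ and $b\le k/2$, this gives $\rho_b'\rho_a\le\rho_ke^{-k(j+b)/(4n)}$. The second term is thus $O(\rho_kn/k^3)=o(\rho_k/k)$. Comparing the sum defining $\log\rho_k$ with an integral, we conclude that
\[
\widetilde T_{k,k}\sim\frac{\rho_k}{2k},\qquad\log\rho_k=\frac n2\Psi(2k/n)+O(k/n).
\]
With \eqref{eq:widthshift}, this proves the first formula in \eqref{eq:super}.

These asymptotics hold along every sequence with $\sqrt n\ll k\ll n$, hence uniformly for $t/2\le k\le t$. The same dominated convergence argument gives
\[
\sum_{t/2\le k\le t}\widetilde T_{k,k}\sim\frac{\rho_t}{2t}\cdot\frac n{2t}.
\]
By \eqref{eq:Tnorm}, $\widetilde T_{k,k}$ is nondecreasing in $k$. The terms with $k<t/2$ therefore sum to $O(\rho_{\lceil t/2\rceil})$. By \eqref{eq:decay}, this is $O(\rho_te^{-t^2/(5n)})=o(\rho_tn/t^2)$. By \eqref{eq:widthshift}, the terms with $H_k$ sum to $(1+o(1))S^\C_{n,t}$. This proves the second formula.

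Finally, $\Psi(x)=x^2/2+O(x^3)$ gives
\[
\frac{\widetilde T_{k,k}}{Q^\C_{n,k}}\sim\frac k{2n}\exp\Bigl(\frac n2\Psi(2k/n)-n\Psi(k/n)\Bigr)=\frac k{2n}\exp\Bigl(\frac{k^2}{2n}+O\Bigl(\frac{k^3}{n^2}\Bigr)\Bigr).
\]
If $k^2/n=\log n-\log\log n+s+o(1)$, the right side tends to $e^{s/2}/2$. The middle expression increases with $k$, which gives the cases $s=\pm\infty$ when $k\gg\sqrt n$. Subsequences with $k=O(\sqrt n)$ are covered by the preceding theorem. This proves \eqref{eq:cross}.
\end{proof}

\end{document}
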